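# A short proof of the extension complexity bounds for lower-truncated transversal polymatroids

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Imai, Imai and Hiraishi [*Extended formulations of lower-truncated transversal polymatroids*, Optim. Methods Softw. (2020)] bound the extension complexity of the $(k,l)$-lower-truncated transversal matroid of a bipartite graph $(U,W;A)$, where $k$ times the minimum degree in $U$ exceeds $l$. Their bounds are $|U|(|A|+|W|+1)$ in general and $|U|+|W|(|A|+|W|)$ when $k\ge l$. This note derives both bounds, and their polymatroid versions, from one construction and two short lemmas. The proof is self-contained and uses no theorem on flows, matchings, duality or polymatroids.

**KEYWORDS** Matroid; extension complexity; load balancing; lower truncation

**2010 MATHEMATICS SUBJECT CLASSIFICATIONS** 05B35; 90C27

## 1. Introduction

Auxiliary variables can greatly shorten the linear description of a polytope $P$. The extension complexity $\mathrm{xc}(P)$ measures how much: it is the least number of facets of a polytope that projects linearly onto $P$. Rothvoß [13] shows that it is exponential for some matroid polytopes, so polynomial bounds must exploit the structure of a particular class.

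Martin [12] gives such a bound for graphic matroids. For $(k,l)$-sparsity matroids of a graph $(V,E)$, Iwata et al. [11] obtain $O(|V||E|)$ when $k\ge l$ and $O(|V|^2|E|)$ otherwise. They use two communication protocols, Hakimi's orientation theorem, and the theorem of Faenza et al. [5] that converts protocols into formulations. Conforti et al. [2] treat count matroids of graphs and reach $O(|E|(|V|+|E|))$ in the second case, by total unimodularity, Balas' union of polyhedra and linear programming duality. Imai, Imai and Hiraishi [10] (see also [8]) give explicit bounds for the wider class of lower-truncated transversal polymatroids and matroids. They use the max-flow min-cut theorem and two different reductions, one of them quoted from Imai [9]. All of these approaches also rely on the polyhedral theory of Edmonds [4].

This note proves the main theorem of [10] (Theorem 3.6 there, together with Theorems 3.3, 3.5 and 4.1) under the same hypotheses and with the same constants. None of the tools above is assumed, and the two ranges of $(k,l)$ are handled by one construction. We lower the vertex capacities by a total of $l$ next to an element, and distribute the weights by least squares. The two bounds are then two ways of counting the capacity vectors that occur. Each of our lemmas is proved by shifting a small amount between two coordinates. The only background is that a polytope is the convex hull of its vertices and that a continuous function has a minimum on a nonempty compact set.

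What is offered is the shorter route; its ingredients have precedents. Lowered capacities appear in [9,10] for $k\ge l$, where our system is essentially theirs, and in [11] for graphs. They are also implicit in the pebble game on hypergraphs [14]. Lemma 3.1 contains a case of Gale's supply–demand theorem [6], and the idea of balancing loads by minimizing a convex function is taken from Hajek [7] (see also [3]). Lemma 2.1 is due to Edmonds [4], and we prove it by the tight-set argument familiar from pipage rounding [1].

## 2. Vertices of lower-truncated polymatroids

Let $E$ be a finite set. We write $x(X)=\sum_{e\in X}x(e)$, and $\chi_I$ for the incidence vector of $I\subseteq E$. Let $\rho\colon 2^E\to\mathbb Z$ be nonnegative on nonempty sets and submodular, that is, $\rho(X)+\rho(Y)\ge\rho(X\cup Y)+\rho(X\cap Y)$ for all $X,Y\subseteq E$. The value $\rho(\emptyset)$ may be negative, as it is after a lower truncation. Put

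$$P(\rho)=\{x\in\mathbb R^E \mid x\ge 0,\ x(X)\le\rho(X)\ \ (\emptyset\ne X\subseteq E)\},$$

and call $I\subseteq E$ independent if $\chi_I\in P(\rho)$.

**Lemma 2.1:** *The convex hull of the incidence vectors of the independent sets is $P(\rho)\cap[0,1]^E$.*

**Proof:** It suffices to show that every vertex $x$ of $P(\rho)\cap[0,1]^E$ is integral. Call a nonempty set $X$ tight if $x(X)=\rho(X)$. If two tight sets $X,Y$ meet, then $X\cap Y$ is tight, because

$$x(X\cap Y)=\rho(X)+\rho(Y)-x(X\cup Y)\ge\rho(X)+\rho(Y)-\rho(X\cup Y)\ge\rho(X\cap Y).$$

Suppose that $F=\{e\mid 0<x(e)<1\}$ is nonempty. If no tight set meets $F$, let $z=\chi_{\{e\}}$ for any $e\in F$. Otherwise take an inclusionwise minimal tight set $T$ meeting $F$. As $x(T)$ is an integer, $T$ contains distinct $e,e'\in F$; let $z=\chi_{\{e\}}-\chi_{\{e'\}}$. A tight set containing $e$ or $e'$ intersects $T$ in a tight set meeting $F$, so by minimality it contains all of $T$.

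In either case $z\neq 0$ is supported on $F$, and $z(X)=0$ for every tight $X$. Hence both points $x\pm\varepsilon z$ lie in the polytope for small $\varepsilon>0$, and $x$ is not a vertex. ■

## 3. Load balancing and lower-truncated transversal polymatroids

Let $G=(U,W;A)$ be a bipartite graph with $U\ne\emptyset$ and $A\subseteq U\times W$, and let $\Gamma(X)\subseteq W$ be the set of neighbours of $X\subseteq U$. Throughout this section, $k\ge1$ and $l\ge0$ are integers with

$$k|\Gamma(u)|>l\qquad(u\in U).$$

This is the hypothesis of [10], except that $l=0$ is also allowed. Define $\gamma_{k,l}(X)=k|\Gamma(X)|-l$. This function is positive on nonempty sets. It is submodular because $\Gamma(X\cup Y)=\Gamma(X)\cup\Gamma(Y)$ and $\Gamma(X\cap Y)\subseteq\Gamma(X)\cap\Gamma(Y)$.

The polytope $P(\gamma_{k,l})$ is the $(k,l)$-lower-truncated transversal polymatroid, and its independent sets are those of the matroid $M(G;k,l)$. Since $\gamma_{k,l}$ is monotone, these are the sets $I$ with $|X|\le k|\Gamma(X)|-l$ for all nonempty $X\subseteq I$. The independence polytope of $M(G;k,l)$ is the convex hull of their incidence vectors.

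Fix an order on $W$. For $u\in U$, place $k$ tokens on every vertex of $W$, and then remove $l$ tokens from $\Gamma(u)$, emptying its vertices in order. Let $c_u(w)\ge0$ be the number of tokens left on $w$. Then

$$c_u(S)\ge k|S|-l\quad(S\subseteq W),\qquad\text{with equality if } \Gamma(u)\subseteq S. \tag{1}$$

Let $C=\{c_u\mid u\in U\}$ be the set of distinct capacity vectors so obtained. The vector $c_u$ is determined by the set of the first $\lceil l/k\rceil$ neighbours of $u$, so

$$|C|\le\min\left\{|U|,\binom{|W|}{\lceil l/k\rceil}\right\}. \tag{2}$$

A *splitting* of $x\in\mathbb R^U$ is a vector $y\in\mathbb R^A$ with $y\ge0$ and $\sum_{w\in\Gamma(u)}y(u,w)=x(u)$ for all $u\in U$. Its *load* $\lambda\in\mathbb R^W$ is given by $\lambda(w)=\sum_{u:(u,w)\in A}y(u,w)$.

**Lemma 3.1:** *$x\in P(\gamma_{k,l})$ iff, for each $c\in C$, some splitting of $x$ has load $\lambda\le c$.*

**Proof:** Suppose that the splittings exist; in particular $x\ge0$. Given a nonempty $X\subseteq U$, pick $u\in X$ and a splitting with $\lambda\le c_u$. All the weight of $X$ is sent into $\Gamma(X)$, so (1) gives

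$$x(X)\le\lambda(\Gamma(X))\le c_u(\Gamma(X))=k|\Gamma(X)|-l.$$

Conversely, let $x\in P(\gamma_{k,l})$ and $c\in C$. Every $u$ has a neighbour, so the splittings of $x$ form a nonempty compact set. Choose one, $y$, that minimizes $\sum_{w}d(w)^2$, where $d=\lambda-c$. Let

$$S=\{w\mid d(w)>0\},\qquad X=\{u\mid y(u,w)>0\text{ for some }w\in S\}$$

be the overloaded vertices and the elements that send weight to them.

We claim that $\Gamma(X)\subseteq S$. If not, some $u$ has $y(u,w)>0$ with $w\in S$ and also has a neighbour $w'\notin S$. Moving $\varepsilon$ from $(u,w)$ to $(u,w')$ changes the sum of squares by $2\varepsilon(\varepsilon-d(w)+d(w'))$. This is negative for small $\varepsilon>0$, since $d(w)>0\ge d(w')$, and the claim follows.

If $S\ne\emptyset$, then $X\ne\emptyset$ because $c\ge0$. The claim and (1) now give the contradiction

$$c(S)<\lambda(S)\le x(X)\le k|\Gamma(X)|-l\le k|S|-l\le c(S).$$

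Hence $S=\emptyset$, that is, $\lambda\le c$. ■

**Theorem 3.2:** *We have $\mathrm{xc}(P(\gamma_{k,l}))\le|C|(|A|+|W|)$, and the independence polytope of $M(G;k,l)$ has extension complexity at most $|U|+|C|(|A|+|W|)$.*

**Proof:** Introduce a vector $y_c\in\mathbb R^A$ for each $c\in C$, subject to

$$y_c\ge0,\qquad \sum_{w\in\Gamma(u)}y_c(u,w)=x(u)\quad(u\in U),\qquad \sum_{u:(u,w)\in A}y_c(u,w)\le c(w)\quad(w\in W).$$

This system is bounded and has $|C|(|A|+|W|)$ inequalities. By Lemma 3.1, its projection onto $x$ is $P(\gamma_{k,l})$. By Lemma 2.1, adding the $|U|$ inequalities $x(u)\le1$ makes the projection the independence polytope. ■

By (2), $|C|\le|U|$ always holds, and $|C|\le|W|$ holds when $k\ge l$. Substituting these values gives Theorems 3.3, 3.5 and 3.6 of [10].

**Theorem 3.3:** *Under the hypotheses of this section, the following hold.*

1. *In general, $\mathrm{xc}(P(\gamma_{k,l}))\le|U|(|A|+|W|)$, and the independence polytope of $M(G;k,l)$ has extension complexity at most $|U|(|A|+|W|+1)$.*
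2. *When $k\ge l$, $\mathrm{xc}(P(\gamma_{k,l}))\le|W|(|A|+|W|)$, and the independence polytope of $M(G;k,l)$ has extension complexity at most $|U|+|W|(|A|+|W|)$.*

The corresponding base polytopes are the faces on which $x(U)$ is maximum. They require one more equation and no further inequality, so the same bounds apply to them.

## 4. Sparsity matroids

Let $G'=(V,E)$ be a loopless graph with $E\ne\emptyset$, parallel edges allowed, and let $k,l$ be integers with $0\le l<2k$. A set $I\subseteq E$ is independent in the $(k,l)$-sparsity matroid if every nonempty $X\subseteq I$ satisfies $|X|\le k|V(X)|-l$, where $V(X)$ is the set of ends of the edges in $X$. This matroid is $M(G;k,l)$ for the incidence graph $G$ with $U=E$, $W=V$ and $|A|=2|E|$. Theorem 3.3 therefore yields Theorem 4.1 of [10].

**Theorem 4.1:** *For such $G'$, $k$ and $l$, the independence polytope of the $(k,l)$-sparsity matroid has extension complexity at most $|E|(2|E|+|V|+1)$, and at most $|E|+|V|(2|E|+|V|)$ when $k\ge l$.*

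Deleting isolated vertices does not change the matroid and ensures $|V|\le2|E|$. The two bounds are thus $O(|E|^2)$ and $O(|V||E|)$. For the planar rigidity matroid, $(k,l)=(2,3)$, the vector $c_u$ takes the values $0$ and $1$ at the two ends of the edge $u$, and the value $2$ elsewhere.

## 5. Concluding remarks

The squares in Lemma 3.1 are what make augmenting paths unnecessary. If one minimizes the total overload instead, moving weight onto an exactly full vertex gains nothing, and one has to follow a chain of further moves. With squares, the first move is already a strict improvement.

The count (2) also covers ranges that [10] treats separately or only by the general bound. For $l=0$ a single capacity vector suffices, and for $k<l\le2k$ at most $\binom{|W|}{2}$ are needed, whatever the size and degrees of $U$. The argument gives no improvement in order on the $O(|E|^2)$ bound for rigidity matroids of simple graphs, and it would be interesting to know whether that bound can be lowered.
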